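# WHEN THE INDEX DECIDES THE STABILITY OF VARIATIONAL INEQUALITIES UNDER CONVEX PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities in a real Hilbert space whose operator is the identity minus a smooth compact map. The operator is kept fixed, and only the convex set and the convex function are perturbed. Suppose that these data are smooth, that linear independence and strict complementarity hold at an isolated solution, and that the reduced Jacobian $L$ satisfies $\dim\ker L\le1$ or $\ker L\cap\ker L^*=\{0\}$. We prove that the solution survives all Mosco perturbations if and only if its index is nonzero. The condition on $L$ is exact when $L-L^*$ has finite rank, in particular in finite dimensions. Every such compact perturbation $L$ of the identity that violates it is the Jacobian of a polynomial operator at an isolated zero which has index zero and survives all Mosco perturbations.

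*Mathematics Subject Classification:* 49J40, 47H11, 49K40.

*Key words and phrases:* Variational inequality, generalized $f$-projection, degree theory, Mosco convergence, lower semicontinuity, centre manifold.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $T:H\to H$ is continuous and maps bounded sets to relatively compact sets, and $F=I-T$. For a nonempty closed convex set $K$ and a lower semicontinuous convex function $f$ that is finite somewhere on $K$, the problem $\mathrm{VI}(K,f)$ is to find $x\in K$ such that
$$\langle F(x),y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K.$$

Degree theory is a standard way of showing that a degenerate solution persists under perturbation. It was used for this purpose in finite dimensions by Ha [8], Gowda and Pang [7], Robinson [12] and Kien et al. [9]. Wang and Huang [15] showed that generalized $f$-projections are continuous under Mosco convergence of the constraint set in reflexive strictly convex spaces with the Kadec–Klee property. Under a finite dimensional range assumption, they deduced that the solution mapping is lower semicontinuous at an isolated solution of nonzero index.

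These are sufficient conditions. If the operator may be perturbed by an arbitrary continuous map, a nonzero index is also necessary, by the fixed point theory of Hopf and O'Neill [11]. More regular removals of zeros were studied by Simon and Titus [13] and by Coffman and Lebl [4]. Those constructions do not apply when the operator is fixed and only $K$ and $f$ move. The added term must then be a subdifferential, so it is both a gradient and monotone. In particular, it cannot be cut off outside a small ball.

The purpose of this paper is to decide when the index still detects every stable solution. Let $L$ be the reduced Jacobian at the solution. The answer is the condition
$$\dim\ker L\le1\qquad\text{or}\qquad\ker L\cap\ker L^*=\{0\}.\tag{C}$$
For smooth data with linear independence and strict complementarity, we prove that under (C) every isolated solution of index zero is destroyed by a small convex perturbation. No assumption is made on the higher order terms. If a constraint is active, moving that one constraint is enough.

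Conversely, if (C) fails and $L-L^*$ has finite rank, we construct a stable solution of index zero with Jacobian $L$, for $K=H$ and $f=0$. In finite dimensions this classifies all Jacobians. For self-adjoint $L$ the example is a critical point that can be removed by a small polynomial change of the potential, so Morse theory does not explain its stability either. To our knowledge, neither result has appeared before.

Section 2 collects definitions and tools. Section 3 proves the two halves of the classification. Section 4 gives a converse of the theorem of Wang and Huang for smooth problems and applies it to an elliptic equation with drift.

## 2. Preliminaries

We write $\delta_K$ for the indicator function of $K$ and $P_E$ for the orthogonal projection onto a closed subspace $E$. Smooth means $C^\infty$. The standard properties of the Brouwer and Leray–Schauder degrees are used as in [5].

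In a Hilbert space, the generalized $f$-projection of [15] is
$$\pi_K^f(z)=\operatorname*{argmin}_{x\in K}\{\tfrac12\|x-z\|^2+f(x)\}.$$
It is nonexpansive, and the solutions of $\mathrm{VI}(K,f)$ are the zeros of $I-\pi_K^f\circ T$. The *index* $i(x_0)$ of an isolated solution $x_0$ is the local Leray–Schauder degree of this map at $x_0$.

**Definition 2.1.** [10]. Proper lower semicontinuous convex functions $\varphi_j$ *Mosco-converge* to $\varphi$ if $\liminf\varphi_j(x_j)\ge\varphi(x)$ whenever $x_j\rightharpoonup x$, and every $x$ is the strong limit of a sequence $x_j$ with $\varphi_j(x_j)\to\varphi(x)$. Sets Mosco-converge if their indicator functions do.

**Definition 2.2.** Let $f$ be finite and continuous. An isolated solution $x_0$ of $\mathrm{VI}(K,f)$ is *stable* if, whenever $f_j+\delta_{K_j}$ Mosco-converges to $f+\delta_K$, the problems $\mathrm{VI}(K_j,f_j)$ have, for large $j$, solutions $x_j$ with $x_j\to x_0$. It is *constraint stable* if this holds for the sequences with $f_j=f$ and $K_j$ Mosco-converging to $K$.

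**Lemma 2.1.** [1, Chapter 3]. *If $f_j+\delta_{K_j}$ Mosco-converges to $f+\delta_K$, then $\pi_{K_j}^{f_j}(z)\to\pi_K^f(z)$ for every $z\in H$.*

The following is the known direction, in the form we need (compare [15, Theorem 4.1]).

**Proposition 2.1.** *An isolated solution of nonzero index is stable.*

*Proof.* Let $U$ be a small ball about $x_0$. The projections are nonexpansive, so the convergence in Lemma 2.1 is uniform on the relatively compact set $T(\overline U)$. Hence $I-\pi_{K_j}^{f_j}\circ T$ has degree $i(x_0)$ on $U$ for large $j$, and has a zero there. ∎

We also need the global centre manifold theorem.

**Lemma 2.2.** [14]. *Let $A$ be a linear projection of a finite dimensional space. Let $R$ be a smooth compactly supported vector field with $R(0)=0$ and $DR(0)=0$. If $\sup\|DR\|$ is small enough in terms of $A$, then the orbits of $\dot\xi=A\xi+R(\xi)$ along which $A\xi$ is bounded fill the graph of a $C^2$ map $\ker A\to\operatorname{ran}A$. This map and its derivative vanish at $0$.*

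For small $\sup\|DR\|$ this map is $1$-Lipschitz. Indeed, if the difference $\Delta$ of two orbits satisfies $\|A\Delta\|>\|\Delta-A\Delta\|$ at some time, the inequality persists and $\|A\Delta\|$ grows exponentially.

**Definition 2.3.** A solution $x_0$ of $\mathrm{VI}(K,f)$ *has smooth data* if the following hold:

(i) $T$ and $f:H\to\mathbb R$ are smooth, and $K$ is given by finitely many inequalities $c_i\le0$ with $c_i:H\to\mathbb R$ smooth and convex;

(ii) the active constraints $c_1,\dots,c_m$, where $m\ge0$, have linearly independent gradients at $x_0$;

(iii) $F(x_0)+\nabla f(x_0)+\sum_{i\le m}\lambda_i\nabla c_i(x_0)=0$ with all $\lambda_i>0$.

In this case let $H_0$ be the orthogonal complement of the active gradients, let $P=P_{H_0}$, and put $S=D^2f(x_0)+\sum\lambda_iD^2c_i(x_0)$. The *reduced Jacobian* is
$$L=P\,(DF(x_0)+S)|_{H_0}.$$
It is a coercive operator plus a compact one, so it is Fredholm of index zero. We write $N=\ker L$, $N_*=\ker L^*$ and $d=\dim N=\dim N_*$.

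The map $x\mapsto(v,t)=(P(x-x_0),-c_1(x),\dots,-c_m(x))$ is a chart near $x_0$. In it we can write uniquely
$$F(x)+\nabla f(x)=F_0(v,t)-\sum_{i\le m}a_i(v,t)\nabla c_i(x),\qquad F_0(v,t)\in H_0.$$
Here $a_i(0,0)=\lambda_i$, $F_0(0,0)=0$ and $D_vF_0(0,0)=L$.

Let $\varphi$ be a continuous convex function of $v$ that is $C^1$ near $0$. We perturb the problem in one of two ways, and attach a map $G$ to each:

- **(P1)** replace $f$ by $f+\varphi$, and put $G(v,\tau)=F_0(v,0)$;
- **(P2)** if $m\ge1$, replace $c_1$ by $c_1+\varphi$, and put $G(v,\tau)=(F_0/a_1)(v,(\tau,0,\dots,0))$.

Since $\nabla\varphi\in H_0$, the multipliers of any solution near $x_0$ are the numbers $a_i>0$. So all $m$ constraints remain active, and in both cases the solution satisfies
$$G(v,\varphi(v))+\nabla\varphi(v)=0.\tag{2.1}$$
Also $G(0,0)=0$, and $D_vG(0,0)$ is a positive multiple of $L$.

The next lemma is a form of the Lyapunov–Schmidt reduction.

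**Lemma 2.3.** *Let $x_0$ be an isolated solution with smooth data. If $d=0$, then $i(x_0)=\pm1$. Let $d\ge1$ and let $Z$ be a complement of $\operatorname{ran}L$ in $H_0$. Suppose that $\gamma(u)\in H_0$, $X(u)\in Z$ and linear maps $B(u):Z\to H_0$ are $C^1$ in $u\in N$ near $0$, that $B(0)$ is the inclusion, and that*
$$\gamma(0)=0,\qquad P_N\gamma(u)=u,\qquad G(\gamma(u),0)=B(u)X(u).$$
*Then $0$ is an isolated zero of $X$, with local degree $\pm i(x_0)$.*

*Proof.* After multiplying $X$ by a positive function we may assume $G(\cdot,0)=F_0(\cdot,0)$. Zeros of $X$ give solutions, so the zero at $0$ is isolated. For $b\in Z$ put
$$\Phi(x,b)=x-\pi_K^f(Tx+B(u)b),\qquad u=P_N(x-x_0).$$
Near $(x_0,0)$, this vanishes exactly when $t=0$ and $F_0(v,0)=B(u)b$.

The implicit function theorem, applied to the optimality system of $\pi_K^f$, shows that $\pi_K^f$ is smooth near $Tx_0$. Its derivative there sends $z'$ to the vector $x'\in H_0$ with $P(x'+Sx'-z')=0$. Hence $D\Phi(x_0,0)(x',b')=0$ means that $x'\in H_0$ and $Lx'=b'$, that is, $b'=0$ and $x'\in N$.

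Identify $N$ with $Z$. The map $\Theta(x,b)=(\Phi(x,b),u)$ is a compact perturbation of the identity with injective derivative. It is therefore a local diffeomorphism, of local degree $\pm1$. This settles the case $d=0$.

The map $\Psi(x,b)=(\Phi(x,b),b)$ has local degree $i(x_0)$, by the homotopy $(\Phi(x,sb),b)$, $0\le s\le1$. Moreover $\Psi\circ\Theta^{-1}(y,u)=(y,b(y,u))$ with $b(0,u)=X(u)$. By the homotopy $(y,b(sy,u))$, this map has the local degree of $X$. The product formula finishes the proof. ∎

## 3. Stability Analysis under Convex Perturbations

We first construct the destabilizing perturbation. The main step is to find a $d$-dimensional manifold along which the operator is exactly normal to the manifold. Normal forces can then be changed by adding a gradient, with no integrability condition.

**Proposition 3.1.** *Let $x_0$ be an isolated solution with smooth data such that* (C) *holds and $i(x_0)=0$. Let $G$ be given by* (P1) *or* (P2). *Then there are a finite dimensional subspace $E\subset H_0$ and constants $\rho,C>0$ with the following property. For every small $\eta>0$ there is a $C^2$ function $\varphi$ of $P_Ev$ such that, for $\|v\|\le\rho$,*
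$$|\varphi|+\|\nabla\varphi\|\le C\eta,\qquad D^2\varphi\ge\tfrac\eta2P_E,\qquad G(v,\varphi(v))+\nabla\varphi(v)\ne0.$$

*Proof.* In this proof we write $L$ for its positive multiple $D_vG(0,0)$. By Lemma 2.3, $d\ge1$.

Suppose first that $d=1$. Let $e$ be a unit vector spanning $E=N_*$, and take $\varphi=\eta(\langle e,v\rangle+\frac12\langle e,v\rangle^2)$. By the implicit function theorem, the system
$$G(v,\varphi(v))+\nabla\varphi(v)=be,\qquad P_Nv=u$$
has a unique small solution $(v,b)$. Write $b=X(u,\eta)$; then $\partial_\eta X(0,0)=1$. By Lemma 2.3, $X(\cdot,0)$ does not change sign. Replacing $e$ by $-e$ if necessary, we have $X(\cdot,0)\ge0$. Then $X(u,\eta)>0$ for small $\eta>0$ and all $u$ in a fixed neighbourhood of $0$, as required.

From now on $d\ge2$ and $N\cap N_*=\{0\}$. Put $E=N+N_*$ and $Z=E\cap N^\perp$. Then $\dim Z=d$. A vector of $Z\cap\operatorname{ran}L$ lies in $E$ and is orthogonal to both $N$ and $N_*$, so it is zero. Hence
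$$(w,b)\mapsto Lw+b\ \text{ is an isomorphism of }(H_0\cap N^\perp)\times Z\text{ onto }H_0.\tag{3.1}$$
Set
$$\alpha_\eta(v)=G\big(v,\tfrac\eta2\|P_Ev\|^2\big)+\eta P_Ev.$$
Note that $\alpha_\eta(0)=0$ for every $\eta$.

*Step 1: a symplectic reduction.* The space $W=L^{-1}(E)$ has dimension $2d$, and $(I-P_E)L$ maps $H_0$ onto $H_0\cap E^\perp$. The implicit function theorem gives a smooth map $(\xi,\eta)\mapsto\iota_\eta(\xi)\in H_0$, defined near $0\in W\times\mathbb R$, with
$$\alpha_\eta(\iota_\eta(\xi))\in E,\qquad\iota_\eta(0)=0,\qquad D\iota_0(0)\xi=\xi.$$
Regard $\alpha_\eta$ as a $1$-form, and let $\beta_\eta$ be its pullback by $\iota_\eta$. Up to terms of second order in $(\xi,\eta)$, it equals the form $\beta^0$ given by $\beta^0_\xi(\xi')=\langle L\xi,\xi'\rangle$. The exterior derivative of $\beta^0$ is
$$\omega(\xi,\xi')=\langle L\xi,\xi'\rangle-\langle L\xi',\xi\rangle.$$
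For $u\in N$ we have $\omega(\xi,u)=\langle L\xi,u\rangle$. This vanishes for all $u\in N$ exactly when $L\xi\in Z$, that is, when $\xi\in N$. Thus $N$ is its own $\omega$-orthogonal complement in $W$. Since $\dim(W/N)=\dim N$, the form $\omega$ pairs $W/N$ and $N$ perfectly, and so $\omega$ is nondegenerate.

Define $A:W\to W$ by $\omega(A\xi,\cdot)=\beta^0_\xi$. Then $A$ vanishes on $N$. Also $\omega(A\xi-\xi,u)=0$ for all $u\in N$, so $A\xi-\xi\in N$. Therefore $A$ is a projection with kernel $N$.

*Step 2: a manifold on which the form vanishes.* Let $\chi_0$ be a smooth compactly supported function on $W\times\mathbb R$ that equals $1$ near $0$. For small $\sigma>0$ put
$$\tilde\beta_\eta=\beta^0+\chi_0(\xi/\sigma,\eta/\sigma)(\beta_\eta-\beta^0).$$
The difference $\tilde\beta-\beta^0$ is supported where $\|(\xi,\eta)\|=O(\sigma)$. Its derivatives of orders $0,1,2$ are $O(\sigma^2)$, $O(\sigma)$, $O(1)$. Hence $d\tilde\beta_\eta$ is nondegenerate on all of $W$, and
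$$d\tilde\beta_\eta(\Xi_\eta,\cdot)=\tilde\beta_\eta$$
defines a vector field $\Xi_\eta(\xi)=A\xi+R(\xi,\eta)$. Here $R$ is compactly supported, $R(0,\eta)=0$, $DR(0,0)=0$ and $\sup\|DR\|=O(\sigma)$.

Fix $\sigma$ small and apply Lemma 2.2 to the system $\dot\xi=\Xi_\eta(\xi)$, $\dot\eta=0$. We obtain invariant $1$-Lipschitz graphs $M_\eta$ over $N$, jointly $C^2$ in the base point and $\eta$. Each contains the equilibrium $0$, and $M_0$ is tangent to $N$ there.

We claim that $\tilde\beta_\eta$ vanishes on vectors tangent to $M_\eta$. Since $\tilde\beta_\eta(\Xi_\eta)=0$, Cartan's formula shows that the Lie derivative of $\tilde\beta_\eta$ along $\Xi_\eta$ is $\tilde\beta_\eta$. Thus, if a point $\xi(s)\in M_\eta$ and a tangent vector $\xi'(s)$ move with the flow,
$$\tilde\beta_{\eta,\xi(0)}(\xi'(0))=e^{-s}\,\tilde\beta_{\eta,\xi(s)}(\xi'(s)).$$
The component of $\Xi_\eta$ in $N$ along $\operatorname{ran}A$ is $(I-A)R$, and $M_\eta$ is a $1$-Lipschitz graph. Hence $\|\xi(s)\|=O(1+s)$ and $\|\xi'(s)\|=O(e^{s/2})$ if $\sigma$ is small. Letting $s\to\infty$ proves the claim.

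Near the origin, parametrize $\iota_\eta(M_\eta)$ by $u=P_Nv$. This gives a $C^2$ map $\gamma(u,\eta)$ with $P_N\gamma=u$ and $\gamma(0,\eta)=0$, and $D_u\gamma(0,0)$ is the inclusion. Put
$$Y=P_Z\gamma,\qquad X=P_Z\,\alpha_\eta(\gamma).$$
The vector $\alpha_\eta(\gamma)$ lies in $E=N\oplus Z$, and by the claim it is orthogonal to the range of $D_u\gamma$. Consequently
$$\alpha_\eta(\gamma)=X-(D_uY)^*X.\tag{3.2}$$
Moreover $X(0,\eta)=0$, $D_uX(0,0)=0$ and $D_uY(0,0)=0$.

*Step 3: removing the zero of $X$.* We work on a fixed small ball in $N$. Below, $C$ denotes constants independent of $\eta$ and of the numbers $\kappa,\theta,\rho$ introduced later.

By (3.2) and Lemma 2.3, $X_0=X(\cdot,0)$ has an isolated zero of degree $0$. By Hopf's theorem there is a nowhere vanishing $C^2$ map $X_1$ equal to $X_0$ for $\|u\|\ge\eta/2$. Fix a smooth $\chi:N\to[0,1]$ that vanishes for $\|u\|\le\frac12$ and equals $1$ for $\|u\|\ge1$. Choose $\delta>0$ with $\|\delta X_1\|_{C^2}\le\eta^2$, and put
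$$\hat X=\chi(u/\eta)X_0+\delta(1-\chi(u/\eta))X_1,\qquad b=\hat X-X(\cdot,\eta).$$
The map $\hat X$ has no zero. Since $X_0=O(\|u\|^2)$, $DX_0=O(\|u\|)$ and $X(0,\eta)=0$, we have
$$\|b\|\le C\eta(\|u\|+\eta),\qquad\|Db\|\le C\eta,\qquad\|D^2b\|\le C.\tag{3.3}$$

*Step 4: a convex function that produces $\hat X$.* Let $\kappa,\theta\in(0,1)$ and $\eta\le\kappa$. Take a smooth radial function $\psi$ on $Z$ with
$$\psi(z)=\tfrac12\|z\|^2\ \text{ for }\|z\|\le\theta\eta,\qquad\|\nabla\psi\|\le2\theta\eta,\qquad0\le D^2\psi\le I.$$
With $u=P_Nv$, define $\varphi=\frac\eta2\|P_Ev\|^2+\varphi_1$, where
$$\varphi_1(v)=\frac1\kappa\Big[\psi\big(\kappa(P_Zv-Y(u,\eta))+b(u)\big)-\tfrac12\|b(u)\|^2\Big].$$
If $\rho$ and $\eta$ are small in terms of $\theta$, then (3.3) gives $\|b\|\le\theta\eta$ for $\|v\|\le2\rho$.

On this ball, the term of $D^2\varphi_1$ containing $D^2\psi$ is positive semidefinite and has norm at most $C\kappa$. By (3.3), the remaining terms have norm at most $C(\theta\eta+\eta^2)/\kappa$. This is at most $\eta/2$ if $\theta$ and $\eta$ are small in terms of $\kappa$. Hence $D^2\varphi\ge\frac\eta2P_E$ and $\|D^2\varphi\|\le C\kappa$. Also $\varphi(0)=0$ and $\|\nabla\varphi\|\le C\eta$.

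At $v=\gamma(u,\eta)$, direct differentiation gives $\varphi_1=0$ and $\nabla\varphi_1=b-(D_uY)^*b$. So, by (3.2), the map $G_\eta(v)=G(v,\varphi(v))+\nabla\varphi(v)$ satisfies
$$G_\eta(\gamma(u,\eta))=\hat X-(D_uY)^*\hat X.$$
In addition, $\|DG_\eta-L\|+\|D_uY\|\le C(\rho+\kappa)$ for $\|v\|\le2\rho$.

Suppose that $G_\eta(v)=0$ with $\|v\|\le\rho$. Put $u=P_Nv$ and $w=v-\gamma(u,\eta)\in N^\perp$. The mean value inequality between $\gamma(u,\eta)$ and $v$ gives
$$\|Lw+\hat X(u)\|\le C(\rho+\kappa)\big(\|w\|+\|\hat X(u)\|\big).$$
Choose $\kappa$, $\theta$, $\rho$ and $\eta$ small, in this order. Then (3.1) forces $\hat X(u)=0$, which is impossible. ∎

**Remark 3.1.** The flow argument of Step 2 is the one that shows that stable manifolds of Liouville fields are isotropic [3]; here it is applied to a centre manifold. Tilting a hypersurface to cancel its tangencies with a hyperplane field recalls the elimination lemma of contact topology [6]. That lemma does not require the hypersurface to bound a convex set.

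**Theorem 3.1.** *Let $x_0$ be an isolated solution of $\mathrm{VI}(K,f)$ with smooth data, and let its reduced Jacobian satisfy* (C). *Then $x_0$ is stable if and only if $i(x_0)\ne0$. These conditions are also equivalent to constraint stability in each of the following cases:*

(a) *some constraint is active at $x_0$;*

(b) *$\dim H=\infty$, $f=0$, and $T$ maps weakly convergent sequences $x_j\rightharpoonup x$ to sequences converging strongly to $Tx$.*

*Proof.* If $i(x_0)\ne0$, then $x_0$ is stable by Proposition 2.1, and hence constraint stable.

Let $i(x_0)=0$. Extend the function $\varphi$ of Proposition 3.1 from the ball of radius $\rho$ to a convex $C\eta$-Lipschitz function of $P_Ev$. Then $|\varphi(v)|\le C\eta(1+\|v\|)$ everywhere. By (2.1), the perturbed problem has no solution in a neighbourhood of $x_0$ that does not depend on $\eta$. Under (P1), $f+\varphi+\delta_K$ Mosco-converges to $f+\delta_K$ as $\eta\to0$. So $x_0$ is not stable.

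In case (a) use (P2). By linear independence, $K$ has a strictly feasible point. Such points are therefore dense in $K$, and each of them lies in the perturbed set for small $\eta$. Weak limits of points of the perturbed sets lie in $K$, by weak lower semicontinuity of the $c_i$. So the perturbed sets Mosco-converge to $K$, and $x_0$ is not constraint stable.

It remains to treat case (b) with no active constraint. Translate so that $x_0=0$, and take $\varphi$ for (P1). On the ball of radius $\rho$ put $h=(\sqrt\eta+2\varphi)^{1/2}$. For small $\eta$,
$$h^3D^2h=h^2D^2\varphi-\nabla\varphi\otimes\nabla\varphi\ge(\tfrac14\eta^{3/2}-C^2\eta^2)P_E\ge0,$$
and $h+\|\nabla h\|=O(\eta^{1/4})$. Extend $h$ to a convex function of $P_Ex$ with the same Lipschitz constant. Let $(e_j)$ be an orthonormal sequence in $E^\perp$, and set
$$K_{\eta,j}=\{x\in K:\langle x,e_j\rangle\ge h(x)\}.$$
Fix a closed ball $U\subset\operatorname{int}K$ about $0$, of radius less than $\rho$, in which $0$ is the only zero of $F$.

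Suppose that, for a fixed $\eta$, $\mathrm{VI}(K_{\eta,j},0)$ has a solution $x_j\in U$ for infinitely many $j$. Then $F(x_j)=\mu_j(e_j-\nabla h(x_j))$ with $\mu_j\ge0$. Since $0\notin K_{\eta,j}$, we have $\mu_j>0$, and so $\langle x_j,e_j\rangle=h(x_j)$. Along a subsequence, $x_j\rightharpoonup x\in U$ and $Tx_j\to Tx$. Therefore
$$\mu_j=\langle F(x_j),e_j\rangle=h(x_j)-\langle Tx_j,e_j\rangle\to h(x).$$
Passing to the weak limit gives $0=F(x)+h(x)\nabla h(x)=F(x)+\nabla\varphi(x)$, contrary to Proposition 3.1.

So we can choose $j(\eta)\to\infty$ such that $\mathrm{VI}(K_{\eta,j(\eta)},0)$ has no solution in $U$. These sets lie in $K$. For $x\in\operatorname{int}K$ and small $\eta$, they contain the points $x+(|h(x)|+|\langle x,e_{j(\eta)}\rangle|)e_{j(\eta)}$, which tend to $x$. Hence they Mosco-converge to $K$. ∎

We turn to the case where (C) fails. The construction uses a curve through the origin whose convex hull is a neighbourhood of the origin. A convex function with nonzero gradient at $0$ must increase somewhere along this curve. We arrange that such an increase always produces a solution.

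**Proposition 3.2.** *Let $L$ be a linear operator on $\mathbb R^n$ that violates* (C). *There are polynomial maps $F,F_1:\mathbb R^n\to\mathbb R^n$ such that:*

(i) *$0$ is the only zero of $F$, and $DF(0)=L$;*

(ii) *$F+\varepsilon F_1$ has no zero for any $\varepsilon>0$;*

(iii) *for every $\rho>0$ there is $\varepsilon>0$ such that $0\in F(x)+\partial\varphi(x)$ has a solution with $\|x\|\le2\rho$ for every convex $\varepsilon$-Lipschitz function $\varphi$ on $\mathbb R^n$.*

*If $L$ is symmetric, then $F$ and $F_1$ are gradients.*

*Proof.* Choose orthonormal coordinates $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$ whose first axis lies in $\ker L\cap\ker L^*$. Then $L(s,z)=(0,L'z)$ and $k=\dim\ker L'\ge1$. Let $J$ and $J_*$ be linear isometries of $\mathbb R^k$ onto $\ker L'$ and $\ker(L')^*$, with $J_*=J$ if $L$ is symmetric. Put
$$\gamma(s)=(s^3,s^5,\dots,s^{2n-1}),\qquad\Gamma(s)=(s,\gamma(s)),\qquad\zeta=z-\gamma(s),\qquad u=J^*\zeta.$$
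With $q=8n^2+6n$, define
$$g(s,u)=u_1^3-\sum_{j=2}^ku_j^4-s^2\|u\|^2-s^{q+2},$$
$$h=\partial_sg(s,u),\qquad p=L'\zeta+J_*\nabla_ug(s,u),\qquad F=\big(h-\langle p,\gamma'(s)\rangle,\ p\big).$$
Let $F+\varepsilon F_1$ be the map obtained in the same way from $g+\varepsilon u_1$. If $L$ is symmetric, it is the gradient in $x$ of $\frac12\langle L'\zeta,\zeta\rangle+g+\varepsilon u_1$.

Clearly $F(0)=0$ and $DF(0)=L$. At a zero of $F$ we have $p=0$ and $h=0$. Since
$$h=-s\big(2\|u\|^2+(q+2)s^q\big),$$
this gives $s=0$. The ranges of $L'$ and $J_*$ are orthogonal, so $L'\zeta=0$ and $\nabla_ug(0,u)=0$. Hence $u=0$ and $\zeta=0$. At a zero of $F+\varepsilon F_1$, the same argument gives $3u_1^2+\varepsilon=0$. This proves (i) and (ii).

We prove (iii). Below, $c$ and $C$ denote positive constants independent of $\varphi$, $\rho$ and $\varepsilon$. Since $\nabla_ug=-2s^2u+O(\|u\|^2)$, for small $s\neq0$ and $\|\zeta\|\le|s|^3$ we have
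$$\|p\|\ge cs^2\|\zeta\|,\qquad sh\le-s^{q+2},\qquad|h|\le C(\|\zeta\|^2+|s|^{q+1}).\tag{3.4}$$
We take $\rho$ small, and then $\varepsilon$ small in terms of $\rho$. By mollification and passage to the limit, we may assume that $\varphi$ is smooth. We may also assume that $\varphi(0)=0$, and that $\nabla\varphi(0)\ne0$, since otherwise $0$ is a solution. The equation $F+\nabla\varphi=0$ is equivalent to
$$h+\langle\nabla\varphi,\Gamma'(s)\rangle=0,\qquad p+\nabla_z\varphi=0.\tag{3.5}$$

*Step 1: choice of a scale.* Let $Q_r$ be the convex hull of $\Gamma([-r,r])$. It is symmetric, has nonempty interior, and is the image of $Q_1$ under $\operatorname{diag}(r,r^3,\dots,r^{2n-1})$. Hence, for $r\le1$, it contains the ball of radius $cr^{2n-1}$ about $0$. For the same reason there is a constant $\nu>1$ with $3Q_r\subset Q_{\nu r}$ for all $r$. We require $\nu\rho\le1$.

By convexity and symmetry,
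$$M(r):=\max_{|s|\le r}\varphi(\Gamma(s))=\max_{Q_r}|\varphi|.$$
Since $M(r)\ge c\|\nabla\varphi(0)\|r^{2n-1}$, there is a largest $r\in(0,1]$ with $M(r)\ge r^q$. Fix this $r$. The bound $M(r)\le C\varepsilon r$ shows that $r$ is as small as we wish when $\varepsilon$ is small.

For $r\le R\le\rho$, maximality gives $|\varphi|\le(\nu R)^q$ on $3Q_R$. By convexity it follows that
$$\|\nabla\varphi\|\le CR^{q-2n+1}\quad\text{on }2Q_R.\tag{3.6}$$

*Step 2: a cross-section with outward force.* Choose $s_0$ with $|s_0|\le r$ and $\varphi(\Gamma(s_0))\ge r^q$. The curve $\Gamma$ is odd, and (3.4) is preserved when $F(x)$ and $\varphi(x)$ are replaced by $-F(-x)$ and $\varphi(-x)$. So we may assume $s_0>0$.

Put $\tau=r^{2n}$. By (3.6), $\varphi(\Gamma(s))\le Cr^{q+1}\le r^q/2$ for $0\le s\le\tau$. The mean value theorem now gives $s_1\in[\tau,r]$ with
$$\langle\nabla\varphi(\Gamma(s_1)),\Gamma'(s_1)\rangle\ge r^{q-1}/2.$$
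Let $s_2=s_1+\tau$, and let $x=\Gamma(s_2)+(0,\zeta)$ with $\|\zeta\|\le s_2^{4n}$. Then $x\in2Q_r$, and $x-\Gamma(s_1)$ differs from both $\tau\Gamma'(s_1)$ and $\tau\Gamma'(s_2)$ by $O(\tau^2)$. Monotonicity of $\nabla\varphi$ between $\Gamma(s_1)$ and $x$, together with (3.6), yields
$$\langle\nabla\varphi(x),\Gamma'(s_2)\rangle\ge r^{q-1}/2-C\tau r^{q-2n+1}\ge r^{q-1}/4.\tag{3.7}$$

*Step 3: a degree computation.* In the coordinates $(s,\zeta)$, consider the tube
$$\Omega=\{s_2<s<\rho,\ \|\zeta\|<s^{4n}\}.$$
Fix $s_*\in(s_2,\rho)$ and define, for $0\le\lambda\le1$,
$$\mathcal H_\lambda=\Big(\lambda\big(h+\langle\nabla\varphi,\Gamma'(s)\rangle\big)+(1-\lambda)(s_*-s),\ \ p+\lambda\nabla_z\varphi\Big).$$
We check that $\mathcal H_\lambda$ has no zero on $\partial\Omega$.

On the lateral boundary, $\|p\|\ge cs^{4n+2}$ by (3.4). The point lies in $2Q_R$ with $R=\max(r,s)$, and $R\le s^{1/(2n)}$ because $s\ge\tau$. So (3.6) and the choice of $q$ give $\|\nabla\varphi\|\le Cs^{4n+2+1/(2n)}$. Since $\rho$ is small, the second component is not zero.

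On the face $s=\rho$, we have $h\le-\rho^{q+1}$ and $\|\nabla\varphi\|\le\varepsilon$. So the first component is negative.

On the face $s=s_2$, suppose that the second component vanishes. Then (3.4) and (3.6) give
$$\|\zeta\|\le C\tau^{-2}r^{q-2n+1}=Cr^{q-6n+1}.$$
Since $q\ge12n$, it follows from (3.4) that $|h|\le Cr^{q+1}$. By (3.7), the first component is positive.

Finally, by (3.4), $\mathcal H_0=(s_*-s,p)$ has the single zero $(s_*,0)$ in $\Omega$, and this zero is nondegenerate. Hence $\mathcal H_1$ has degree $\pm1$ on $\Omega$. Thus (3.5) has a solution in $\Omega$, and its norm is at most $2\rho$. ∎

**Theorem 3.2.** *Let $L$ be an operator on $H$ such that $I-L$ is compact, $L-L^*$ has finite rank, and* (C) *fails. Then there is a polynomial map $F$, with $F-L$ of finite dimensional range and $DF(0)=L$, such that $0$ is the only solution of $\mathrm{VI}(H,0)$, has index zero, and is stable.*

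*If $L$ is self-adjoint, then $F$ is the gradient of a polynomial $\mathcal E$, and there is a polynomial $\mathcal E_1$ such that $\mathcal E+\varepsilon\mathcal E_1$ has no critical point for any $\varepsilon>0$.*

*Proof.* Put $a(x,y)=\langle Lx,y\rangle$. Choose a closed subspace $H_1\subset\ker(L-L^*)$ of finite codimension in $H$ on which $a(y,y)\ge\frac12\|y\|^2$. Let
$$V=\{x:a(x,y)=0\text{ for all }y\in H_1\}.$$
By the Lax–Milgram theorem, $H=V\oplus H_1$, so $\dim V<\infty$. We have $a(v,y)=a(y,v)=0$ for $v\in V$ and $y\in H_1$. Both $\ker L$ and $\ker L^*$ lie in $V$, and they are the kernels of the operator representing $a$ on $V$ and of its adjoint.

Apply Proposition 3.2 to this operator, obtaining a map $F_V$. Define $F$ by
$$\langle F(v+y),v'+y'\rangle=\langle F_V(v),v'\rangle+a(y,y')\qquad(v,v'\in V,\ y,y'\in H_1).$$
By Proposition 3.2(i), the origin is the only zero of $F$, and $DF(0)=L$. Its index is zero by Proposition 3.2(ii), which also gives the last assertion of the theorem.

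Let $\varphi_j=f_j+\delta_{K_j}$ Mosco-converge to $0$. By Lemma 2.1, $z_j=\pi_{K_j}^{f_j}(0)\to0$. Since $-z_j\in\partial\varphi_j(z_j)$ and $\liminf\varphi_j(z_j)\ge0$, there are $\varepsilon_j\to0$ with
$$\varphi_j(x)\ge-\varepsilon_j(1+\|x\|)\quad\text{for all }x\in H.\tag{3.8}$$
Define convex functions on $V$ by
$$\psi_j(v)=\min_{y\in H_1}\{\varphi_j(v+y)+\tfrac12a(y,y)\}.$$
By (3.8), $\psi_j\ge-o(1)$ uniformly on bounded sets. By Definition 2.1, every point of $V$ is a limit of points $v_j$ with $\limsup\psi_j(v_j)\le0$. Applying this to the vertices of a large simplex and using convexity, we see that $\psi_j\to0$ uniformly on bounded sets. Hence the Lipschitz constants of $\psi_j$ on the unit ball tend to zero.

Extend these restrictions to convex functions on $V$ with the same Lipschitz constants. Proposition 3.2(iii) gives $v_j\to0$ with $-F_V(v_j)\in\partial\psi_j(v_j)$. Let $y_j$ attain the minimum in $\psi_j(v_j)$. Then $x_j=v_j+y_j$ minimizes the convex function
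$$v+y\mapsto\varphi_j(v+y)+\tfrac12a(y,y)+\langle F_V(v_j),v\rangle,$$
so $0\in F(x_j)+\partial\varphi_j(x_j)$. Finally, by (3.8),
$$\tfrac14\|y_j\|^2\le\psi_j(v_j)+\varepsilon_j(1+\|v_j\|+\|y_j\|),$$
and therefore $x_j\to0$. ∎

Theorems 3.1 and 3.2 together give the classification.

**Theorem 3.3.** *Let $I-L$ be compact and let $L-L^*$ have finite rank; for example, let $L$ be any operator on $\mathbb R^n$. The following statements are equivalent:*

(a) *for every smooth $F=I-T$ with an isolated zero at $0$ and $DF(0)=L$, the solution $0$ of $\mathrm{VI}(H,0)$ is stable if and only if its index is nonzero;*

(b) *$\dim\ker L\le1$ or $\ker L\cap\ker L^*=\{0\}$.*

**Example 3.1.** For $L=0$ on $\mathbb R^2$, the construction gives
$$\mathcal E(x,y)=(y-x^3)^3-x^2(y-x^3)^2-x^{46}.$$
The exponent has not been optimized. Adding $\varepsilon(y-x^3)$ with $\varepsilon>0$ leaves no critical point at all. Yet $\mathcal E+\varphi$ has a critical point near the origin for every convex $\varphi$ with small Lipschitz constant.

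The same phenomenon occurs with an active constraint. Take $F=(\nabla\mathcal E,1)$, $f=0$ and $K=\{(x,y,t):t\ge0\}$. The perturbation above shows that the origin has index zero. Convex sets that Mosco-converge to $K$ are, near the origin, epigraphs of convex functions tending uniformly to zero. So the origin is constraint stable.

**Remark 3.2.** A critical point with a nontrivial critical group persists under $C^1$-small changes of the potential when the Palais–Smale condition holds [2]. Hence all critical groups vanish in the self-adjoint case of Theorem 3.2. The stability found there comes from convexity of the perturbation, and is detected neither by the degree nor by Morse theory.

**Remark 3.3.** The finite rank assumption is used only in Theorem 3.2 and its consequence Theorem 3.3; we do not know whether it can be dropped. We also make no claim about nonsmooth unperturbed data or about solutions without strict complementarity.

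## 4. An Application

Let $\Lambda$ be a metric space with a base point $\lambda_0$. Call a family $K(\lambda)$ of nonempty closed convex sets *admissible* if $K(\lambda_0)=K$ and $K(\lambda_j)$ Mosco-converges to $K$ whenever $\lambda_j\to\lambda_0$. Write $\mathcal S(\lambda)$ for the solution set of $\mathrm{VI}(K(\lambda),f)$.

**Theorem 4.1.** *Let $x_0$ be an isolated solution with smooth data satisfying* (C), *and assume* (a) *or* (b) *of Theorem 3.1. Let $U$ be an open neighbourhood of $x_0$ containing no other solution. Then $\lambda\mapsto\mathcal S(\lambda)\cap U$ is lower semicontinuous at $\lambda_0$ for every $\Lambda$ and every admissible family if and only if $i(x_0)\ne0$.*

*Proof.* Lower semicontinuity at $\lambda_0$ means that $\operatorname{dist}(x_0,\mathcal S(\lambda_j))\to0$ whenever $\lambda_j\to\lambda_0$. Every sequence that Mosco-converges to $K$ defines an admissible family on $\Lambda=\{0\}\cup\{1/j:j\ge1\}$. So the stated property is constraint stability, and Theorem 3.1 applies. ∎

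**Remark 4.1.** For these problems, the nonzero index assumed in [15, Theorem 4.1] is thus necessary, even when only the constraint set varies. Example 3.1 shows that this fails if (C) is omitted.

Condition (C) holds whenever $L-L^*$ is injective. This can often be checked without knowing the solution or the dimension of the kernel.

Let $\Omega\subset\mathbb R^2$ be a bounded domain and let $\beta\in\mathbb R^2$ be a nonzero constant vector. Let $p(x,u)$ be a polynomial in $u$ with coefficients in $L^\infty(\Omega)$. On $H=H_0^1(\Omega)$, with the Dirichlet inner product, define
$$\langle F(u),v\rangle=\int_\Omega\big(\nabla u\cdot\nabla v+(\beta\cdot\nabla u)v-p(x,u)v\big)\,dx.$$

**Corollary 4.1.** *Let $u_0\in H_0^1(\Omega)$ be an isolated weak solution of $-\Delta u+\beta\cdot\nabla u=p(x,u)$. The following statements are equivalent:*

(a) *$u_0$ has nonzero index;*

(b) *whenever closed convex sets $K_j$ Mosco-converge to $H_0^1(\Omega)$, the problems $\mathrm{VI}(K_j,0)$ have, for large $j$, solutions converging strongly to $u_0$.*

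*Proof.* The embedding of $H_0^1(\Omega)$ in $L^r(\Omega)$ is compact for every $r<\infty$. Hence $T=I-F$ is a continuous polynomial map, and $u_j\rightharpoonup u$ implies $Tu_j\to Tu$. For $L=DF(u_0)$, integration by parts gives
$$\langle(L-L^*)w,v\rangle=2\int_\Omega(\beta\cdot\nabla w)v\,dx.$$
If this vanishes for all $v$, then the extension of $w$ by zero is constant in the direction $\beta$, and so $w=0$. Thus (C) holds, and Theorem 3.1(b) gives the result. ∎
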